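# Detectability with exponentially fading gains in a non-uniform setting: non-amenable networks and the optimal observation window

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent theorem of Huerta and Monzón derives non-uniform complete observability from non-uniform exponential detectability. It assumes an anti-stable plant with non-uniform bounded growth and an exponentially fading output injection. By Liouville's formula, these hypotheses are never met in finite dimension. We show that they can be met in Hilbert space. For networks with local coefficients on a graph of bounded degree, and with the growth rate left free, this happens if and only if the graph is non-amenable and the fading exponent is smaller than the non-uniformity exponents of both the plant and the error. We also prove that, in any Hilbert space, the hypotheses give observability on a window shorter than the original one, and that its slope is optimal. Finally, for a prescribed growth rate, we find the best decay rate of the error up to an additive term independent of that growth rate.

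## 1. Introduction

Observability asks whether the output determines the state in finite time. Detectability asks only for an observer whose error tends to zero. If the plant has no decaying solutions, the observer must learn the whole state from the output, so the two properties should agree. For uniformly anti-stable plants with bounded coefficients they do [13].

Non-uniform versions of these notions, in which the estimates may deteriorate exponentially with the initial time, were introduced in [7] for controllability and in [5] for observability. The passage from detectability to observability in this framework is the main result of Huerta and Monzón [6, Theorem 9]. Its hypotheses, recalled in Definition 2, are of three kinds:

- The plant has non-uniform bounded growth, with rate $a$ and non-uniformity $\varepsilon$. It is anti-stable, with rate $\alpha$ and non-uniformity $\mu<\alpha$.
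- The error system is stable, with rate $\alpha_e$ and non-uniformity $\mu_e$.
- The bounds on the gain $L$ and the output matrix $C$ give $\|L(t)C(t)\|=O(e^{-p|t|})$, with $p>\varepsilon$.

An integrable perturbation changes volumes only by a bounded factor. The plant expands volume exponentially and the error system contracts it, so no system in $\mathbb R^n$ satisfies these hypotheses. However, neither the statement nor the method of [6] refers to the dimension. In this work we ask whether the theorem has content in Hilbert space, and how far it can be improved there. We obtain three answers.

1. Consider networks with local coefficients on a graph of bounded degree, and leave $a$ free. The hypotheses can be met **if and only if the graph is non-amenable and $p<\min\{\mu,\mu_e\}$** (Theorem 1). Thus they can be met on the 3-regular tree, but on no lattice $\mathbb Z^k$.

2. In any Hilbert space, the hypotheses imply exact observability on the windows $[t,(1+\kappa_*)t+\sigma_*]$, $t\ge0$, where $\sigma_*$ is a constant and
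$$
\kappa_*=\frac{\mu+\mu_e-2p}{\alpha+\alpha_e-\mu+p}.\tag{1.1}
$$
The proof in [6] uses the larger slope $(\mu+\mu_e)/(\alpha+\alpha_e-\mu)$. With $a$ free, no slope below $\kappa_*$ is valid (Theorem 2).

3. Let $\varepsilon<p<\mu$, leave $\mu_e$ free, and let $a$ be large. The best error rate possible in Hilbert space is $\frac{\mu-p}{\mu-\varepsilon}\,a+O(\alpha)$ (Theorem 3).

The closest earlier work concerns the *anti-Perron effect*, a counterpart of Perron's example [10]. Izobov and Il'in [8] constructed systems in $\mathbb R^n$ with positive Lyapunov exponents that acquire exactly $n-1$ independent decaying solutions under an exponentially small perturbation. In [9] they reversed all $n$ exponents, with a perturbation that only tends to zero. In Hilbert space, Rodrigues, Solà-Morales and Nakassima [11] stabilized an unstable autonomous equation by a perturbation tending to zero. Their operator has spectrum in both half-planes, so it is not anti-stable. In our examples the perturbation is exponentially small, every nonzero solution of the plant grows exponentially, and every solution of the perturbed system decays exponentially. We know of no earlier example with these three properties.

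Several tools are borrowed. Oscillating diagonal coefficients go back to Perron [10]. The obstruction comes from the Fuglede–Kadison determinant [4] and from traces built on Følner sets [12]. The bounded flows on non-amenable graphs are due to Block and Weinberger [2]. The estimates of Proposition 2 are of the kind used in roughness theory [1, 3].

### 1.1. Structure of the article and notations

Section 2 contains the definitions and two known lemmas. Section 3 proves the obstructions. Section 4 builds an exponentially small coupling that removes volume from all nodes of a non-amenable graph. Section 5 proves the three main theorems, and Section 6 transfers the existence results to stabilizability.

Hilbert spaces are real and nonzero. The adjoint of $T$ is $T^*$, and $\|T^{\pm1}\|\le c$ means that both $T$ and $T^{-1}$ satisfy the bound. We write $\langle t\rangle=1+|t|$. The letter $c$ denotes positive constants, independent of times and vectors, which may change from line to line.

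## 2. Preliminaries

Let $X$ and $Y$ be Hilbert spaces. Consider the system
$$
\dot x=A(t)x,\qquad y=C(t)x,\qquad x\in X,\quad y\in Y,\quad t\in\mathbb R,\tag{2.1}
$$
and the observer $\dot{\hat x}=A(t)\hat x+L(t)[y-C(t)\hat x]$. The error $\xi=x-\hat x$ satisfies
$$
\dot\xi=E(t)\xi,\qquad E=A-P,\qquad P=LC.\tag{2.2}
$$
All coefficients are bounded operators, piecewise continuous in $t$ for the operator norm. The transition operator of $\dot x=V(t)x$ is denoted by $\Phi_V(t,s)$. The observability Gramians are
$$
M(t,t+\sigma)=\int_t^{t+\sigma}\Phi_A^*(s,t)C^*(s)C(s)\Phi_A(s,t)\,ds
$$
and $N(t,t+\sigma)=\Phi_A^*(t,t+\sigma)M(t,t+\sigma)\Phi_A(t,t+\sigma)$.

**Definition 1** ([5, 6]). System (2.1) is *non-uniformly completely observable* (NUCO) with *window* $\sigma_0(\cdot)$ if there are $\nu_0,\nu_1\ge0$ and positive functions $\vartheta_0,\vartheta_1$ such that
$$
e^{-2\nu_0|t|}\vartheta_0(\sigma)I\le M(t,t+\sigma)\le e^{2\nu_1|t|}\vartheta_1(\sigma)I
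$$
for all $t\in\mathbb R$ and $\sigma\ge\sigma_0(t)$, and estimates of the same form hold for $N$.

**Definition 2.** Fix exponents
$$
a>0,\qquad \alpha>\mu>0,\qquad \alpha_e>0,\qquad \varepsilon,\mu_e,\gamma\ge0,\qquad p:=\ell-\gamma>\varepsilon.\tag{2.3}
$$
The triple $(A,C,L)$ is *admissible* if there are positive constants $K_0,K,K_e,\mathcal C,\mathcal L$ such that:

- **(H1)** $\|\Phi_A(t,s)\|\le K_0e^{a|t-s|+\varepsilon|s|}$ for all $t,s$;
- **(H2)** $\|\Phi_A(s,t)\|\le Ke^{-\alpha(t-s)+\mu|t|}$ for $s\le t$;
- **(H3)** $\|\Phi_E(t,s)\|\le K_ee^{-\alpha_e(t-s)+\mu_e|s|}$ for $s\le t$;
- **(H4)** $\|C(t)\|\le\mathcal Ce^{\gamma|t|}$ and $\|L(t)\|\le\mathcal Le^{-\ell|t|}$ for all $t$.

**Remark 1.** The hypotheses of [6, Theorem 9] are these, with $X=\mathbb R^n$ and the extra inequality $\ell>\alpha+\mu$. Our proofs never use that inequality. Our examples exist for all $\gamma\ge0$ and $\ell=\gamma+p$, so it can be imposed on them by taking $\gamma$ large.

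**Lemma 1** ([6, Lemma 1]). *Under (H1) and (H4), with $a'=a+K_0\mathcal{LC}$,*
$$
\|\Phi_E(t,s)\|\le K_0e^{a'|t-s|+\varepsilon|s|}\qquad\text{for all }t,s.
$$

*Proof.* Apply Gronwall's inequality to $\Phi_E(t,s)=\Phi_A(t,s)-\int_s^t\Phi_A(t,r)P(r)\Phi_E(r,s)\,dr$, using $e^{\varepsilon|r|}\|P(r)\|\le\mathcal{LC}$. ∎

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite or countable graph with degrees at most $d$. An operator $T$ on $l^2(\mathcal V)$ has *range* $R$ if $T_{uv}=0$ whenever $\operatorname{dist}(u,v)>R$. It is *local* if it is a norm limit of operators of finite range.

**Definition 3.** A *network* on $\mathcal G$ is a triple $(A,C,L)$ with $X=Y=l^2(\mathcal V)$ whose values are local operators.

**Definition 4.** For $\Omega\subset\mathcal V$, let $\partial\Omega$ be the set of edges with exactly one endpoint in $\Omega$. Put
$$
h=\inf\{|\partial\Omega|/|\Omega|:\ \Omega\text{ finite and nonempty}\}.
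$$
The graph is *amenable* if $h=0$, and *non-amenable* otherwise.

Finite graphs and the lattices $\mathbb Z^k$ are amenable. Regular trees of degree at least three are not. From now on each edge carries a fixed orientation.

**Lemma 2** ([2]). *If $h>0$, there are numbers $w_{uv}$, $(u,v)\in\mathcal E$, with $|w_{uv}|\le1/h$ and*
$$
\sum_{v:\,(u,v)\in\mathcal E}w_{uv}-\sum_{v:\,(v,u)\in\mathcal E}w_{vu}=1\qquad\text{for every }u\in\mathcal V.\tag{2.4}
$$

*Proof.* For finitely supported $\varphi:\mathcal V\to\mathbb R$, let $\nabla\varphi(u,v)=\varphi(u)-\varphi(v)$. Then
$$
\|\nabla\varphi\|_{l^1}\ge\int_0^\infty\big|\partial\{|\varphi|>r\}\big|\,dr\ge h\|\varphi\|_{l^1}.
$$
So $\nabla\varphi\mapsto\sum_u\varphi(u)$ is a well-defined functional of norm at most $1/h$ on a subspace of $l^1(\mathcal E)$. By the Hahn–Banach theorem it is represented by some $w\in l^\infty(\mathcal E)$ with the same bound. Taking $\varphi=\delta_u$ gives (2.4). ∎

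## 3. Obstructions in the non-uniform framework

Let $\mathfrak A$ be a norm-closed algebra of operators on $X$, containing $I$ and closed under adjoints. A *trace* on $\mathfrak A$ is a linear functional $\tau$ with $\|\tau\|=\tau(I)=1$ and $\tau(ST)=\tau(TS)$. If $T=T^*$ and $r_0I\le T\le r_1I$, then $r_0\le\tau(T)\le r_1$, because $\|T-\frac{r_0+r_1}2I\|\le\frac{r_1-r_0}2$.

**Proposition 1.** *Assume (H2) and (H4). If all the operators $A(t)$ and $P(t)$ belong to an algebra with a trace, then*
$$
\|\Phi_E(t,0)\|\ge K^{-1}e^{-\mathcal{LC}/p}\,e^{(\alpha-\mu)t}\qquad(t\ge0).
$$

*Proof.* For $V=A$ or $V=E$, put $Q_V=\Phi_V(t,0)\Phi_V^*(t,0)$, so that $\dot Q_V=VQ_V+Q_VV^*$. On a compact time interval and for large $R$, we have
$$
\log Q_V=(\log R)I-\sum_{n\ge1}\frac{(I-Q_V/R)^n}{n}.
$$
Termwise differentiation and the trace property give
$$
\frac d{dt}\tau(\log Q_V)=\tau(Q_V^{-1}\dot Q_V)=\tau(V+V^*).
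$$
Since $\int_0^\infty\|P\|\le\mathcal{LC}/p$, it follows that
$$
2\log\|\Phi_E(t,0)\|\ge\tau(\log Q_E)\ge\tau(\log Q_A)-\frac{2\mathcal{LC}}p\ge-2\log\|\Phi_A(0,t)\|-\frac{2\mathcal{LC}}p.
$$
Now use (H2). ∎

**Corollary 1.** *A triple is not admissible in any of the following cases:*

*(a) $X$ is finite-dimensional;*

*(b) every $C(t)$ is compact, for instance when there are finitely many outputs;*

*(c) the triple is a network on an amenable graph of bounded degree.*

*Proof.* (a) Apply Proposition 1 with the normalized matrix trace. Its conclusion contradicts (H3).

(b) We may assume $\dim X=\infty$. By variation of constants, $\Phi_E(t,0)-\Phi_A(t,0)$ is compact, so it maps an orthonormal sequence to a null sequence. Hence $\|\Phi_E(t,0)\|\ge\|\Phi_A(0,t)\|^{-1}\ge K^{-1}e^{(\alpha-\mu)t}$, contradicting (H3).

(c) Choose finite sets with $|\partial\Omega_n|/|\Omega_n|\to0$. Let $\tau(T)$ be a Banach limit of $|\Omega_n|^{-1}\sum_{u\in\Omega_n}T_{uu}$. If $S$ and $T$ have range $R$, then
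$$
\sum_{u\in\Omega_n}(ST-TS)_{uu}=\sum_{u\in\Omega_n,\ v\notin\Omega_n}(S_{uv}T_{vu}-T_{uv}S_{vu}).
$$
A nonzero term requires both $u$ and $v$ to lie within distance $R$ of one edge of $\partial\Omega_n$. The sum is therefore $O(|\partial\Omega_n|)$. By continuity, $\tau$ is a trace on the local operators, and Proposition 1 applies. ∎

The second obstruction holds in every Hilbert space. Suppose the triple is admissible and $\xi$ solves (2.2) on $[t,\infty)$. The function $q\mapsto\Phi_A(r,q)\xi(q)$ has derivative $-\Phi_A(r,q)P(q)\xi(q)$, and it tends to zero by (H2) and (H3). Thus
$$
\Phi_A(r,t)\xi(t)=\int_t^\infty\Phi_A(r,q)P(q)\xi(q)\,dq.\tag{3.1}
$$

**Proposition 2.** *If an admissible triple exists, then $p<\min\{\mu,\mu_e\}$ and*
$$
\alpha+\alpha_e\le\frac{\mu-p}{\mu-\varepsilon}\,(a+\alpha).\tag{3.2}
$$

*Proof.* Let $\theta\in[0,1]$, $b=\theta a-(1-\theta)\alpha$ and $\nu=\theta\varepsilon+(1-\theta)\mu$. The weighted geometric mean of (H1) and (H2) gives
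$$
\|\Phi_A(t,q)\|\le ce^{b(q-t)+\nu q}\qquad(0\le t\le q).
$$
Suppose that $\nu<p$ and $b\le\alpha_e$. Take a nonzero solution $\xi$ of (2.2) and put $U(s)=\sup_{t\ge s}e^{\alpha_et}|\xi(t)|$, which is finite by (H3). Using (3.1) with $r=t\ge s\ge0$, we get
$$
U(s)\le c\,U(s)\int_s^\infty e^{-(p-\nu)q}\,dq.
$$
This forces $U(s)=0$ for large $s$, which is impossible. Hence $\nu<p$ implies $b>\alpha_e$, that is, $\alpha+\alpha_e<\theta(a+\alpha)$.

If $\mu\le p$, every $\theta\in(0,1]$ gives $\nu<p$, and letting $\theta\to0$ yields a contradiction. So $p<\mu$. Letting $\theta$ decrease to $(\mu-p)/(\mu-\varepsilon)$ proves (3.2).

Finally, suppose $\mu_e\le p$. Take the geometric mean of (H3) and Lemma 1, with a small positive weight on the latter. It gives $\|\Phi_E(t,s)\|\le ce^{\nu's}$ for $0\le s\le t$, with $\nu'<p$. Gronwall's inequality, applied to
$$
\Phi_A(t,0)=\Phi_E(t,0)+\int_0^t\Phi_E(t,s)P(s)\Phi_A(s,0)\,ds,
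$$
shows that $\Phi_A(t,0)$ is bounded for $t\ge0$. This contradicts (H2). ∎

## 4. Volume transport by output injection in a non-uniform context

Two neighbouring nodes can exchange a large amount of volume through an exponentially small coupling, provided their free motions oscillate in opposite phase. On a non-amenable graph, the flow of Lemma 2 arranges these exchanges so that every node loses the same amount. The next result shows that this imitates any bounded scalar damping, at a cost in non-uniformity arbitrarily close to $p$.

**Proposition 3.** *Let $\mathcal G$ be non-amenable and of bounded degree. Let $p,\eta>0$, and let $f:\mathbb R\to\mathbb R$ be Lipschitz with $f(0)=0$. There are a bounded diagonal function $D(t)$ and a function $P(t)$ of range one, both smooth, such that for all $t\in\mathbb R$:*

*(i) $\|P(t)\|\le ce^{-p|t|}$, and $P(t)=0$ if $f$ is constant on $[t-\eta\langle t\rangle,\,t+\eta\langle t\rangle]$;*

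*(ii) $\|\Phi_D(t,0)^{\pm1}\|\le ce^{(p+\eta)|t|/2}$;*

*(iii) $\|(e^{f(t)}\Phi_{D-P}(t,0))^{\pm1}\|\le ce^{(p+\eta)|t|/2}$.*

*Proof.* **Step 1: the time partition.** Split $\mathcal E$ into $m$ matchings; a greedy colouring shows that $m=2d-1$ suffices. Let $w$ be given by Lemma 2, and let $\Lambda$ be a Lipschitz constant of $f$. Put $\theta=\eta/(8m+4)$, and choose $\rho>1$ with
$$
\rho-1\le\eta,\qquad p(\rho-1)\le\theta,\qquad \Lambda(\rho-1)\le\theta\min\{1,h\}.\tag{4.1}
$$
For $j\in\mathbb Z$, let $T_j=\operatorname{sgn}(j)(\rho^{|j|}-1)$, and let $n_j$ be the minimum of $\langle t\rangle$ on $[T_j,T_{j+1}]$. This interval has length $(\rho-1)n_j$, and $n_j\le\langle t\rangle\le\rho n_j$ on it. Set $\Delta_j=f(T_{j+1})-f(T_j)$. By (4.1),
$$
|\Delta_jw_{uv}|\le\theta n_j,\qquad |f(t)-f(T_j)|\le\theta n_j\quad\text{on }[T_j,T_{j+1}].\tag{4.2}
$$
Divide $[T_j,T_{j+1}]$ into $m$ subintervals of equal length $\delta_j\ge(\rho-1)/m$. On the $i$-th subinterval we act on all edges of the $i$-th matching simultaneously, and leave the other nodes at rest. These edges are disjoint, so it suffices to describe $2\times2$ blocks.

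**Step 2: one edge.** Fix smooth functions $\psi_1,\dots,\psi_4\ge0$ of integral one, supported in four disjoint intervals of $(0,1)$ placed in this order. Fix a smooth function $\chi$, compactly supported in $(0,1)$, with $|\chi|\le\frac12$. We require $\chi=\frac12$ on the supports of $\psi_1,\psi_3$ and $\chi=-\frac12$ on those of $\psi_2,\psi_4$.

Let $r\in[0,1]$ be the normalized time on the subinterval. In the coordinates $(x_u,x_v)$ of an edge $(u,v)$, put
$$
S(t)=\begin{pmatrix}e^{g(t)}&0\\0&e^{-g(t)}\end{pmatrix},\qquad g(t)=(p+2\theta)\,n_j\,\chi(r).
$$
At the nodes at rest, put $S=1$. Define $D=\dot SS^{-1}$. It is bounded because $n_j/\delta_j=m/(\rho-1)$. Since $S=I$ near the ends of each subinterval,
$$
\Phi_D(t,0)=S(t),\qquad\|S(t)^{\pm1}\|\le e^{(p/2+\theta)\langle t\rangle}.\tag{4.3}
$$
This proves (ii).

Let $b=e^{-\Delta_jw_{uv}}$. Direct multiplication gives the Whitehead-type identity
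$$
\begin{pmatrix}b&0\\0&b^{-1}\end{pmatrix}=
\begin{pmatrix}1&-b\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\b^{-1}-1&1\end{pmatrix}
\begin{pmatrix}1&1\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\b-1&1\end{pmatrix}.\tag{4.4}
$$
Write the right side as $(I+J_4)(I+J_3)(I+J_2)(I+J_1)$. Then $J_k^2=0$, and $\|J_k\|\le e^{\theta n_j}$ by (4.2). Define
$$
\Psi(t)=\delta_j^{-1}\sum_{k=1}^4\psi_k(r)J_k\quad\text{if }\Delta_j\ne0,\qquad \Psi(t)=0\quad\text{if }\Delta_j=0,
$$
and put $P=-S\Psi S^{-1}$.

Conjugation by $S$ multiplies the lower off-diagonal entry by $e^{-2g}$ and the upper one by $e^{2g}$. By the choice of $\chi$, the factor is $e^{-(p+2\theta)n_j}$ whenever the entry is nonzero. Hence, by (4.1),
$$
\|P(t)\|\le ce^{-(p+\theta)n_j}\le ce^{-p\rho n_j}\le ce^{-p|t|}.
$$
The interval $[T_j,T_{j+1}]$ containing $t$ has length at most $\eta\langle t\rangle$. So $\Delta_j=0$ under the condition in (i), and (i) follows.

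**Step 3: the perturbed system.** Differentiation shows that $\Phi_{D-P}(t,0)=S(t)Z(t)$, where $Z(t)=\Phi_\Psi(t,0)$. By (4.4), the subinterval assigned to $(u,v)$ multiplies the coordinate $u$ of a solution of $\dot z=\Psi z$ by $e^{-\Delta_jw_{uv}}$, and the coordinate $v$ by $e^{\Delta_jw_{uv}}$.

After all $m$ subintervals, (2.4) shows that every coordinate has been multiplied by $e^{-\Delta_j}$. Therefore
$$
Z(T_j)=e^{-f(T_j)}I\qquad(j\in\mathbb Z).
$$
For $t\in[T_j,T_{j+1}]$, the operator $Z(t)Z(T_j)^{-1}$ is a product of at most $4m$ factors. Each factor and its inverse have norm at most $2e^{\theta n_j}$. With (4.2), this gives
$$
\|(e^{f(t)}Z(t))^{\pm1}\|\le2^{4m}e^{(4m+1)\theta\langle t\rangle}.
$$
Combining this with (4.3) proves (iii), since $p/2+(4m+2)\theta=(p+\eta)/2$. ∎

## 5. Main result: the exact scope of the reciprocal theorem

For $\rho>1$, let $\phi_\rho$ be the continuous function with $\phi_\rho(t)=t/2$ for $t\le1$ and $\phi_\rho(\rho^k)=(-1)^k\rho^k/2$ for $k\ge0$, affine between consecutive powers of $\rho$. Then
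$$
|\phi_\rho(t)|\le\frac{|t|}2,\qquad \dot\phi_\rho=(-1)^{k+1}\Big(\frac12+\frac1{\rho-1}\Big)\quad\text{on }(\rho^k,\rho^{k+1}).\tag{5.1}
$$

### 5.1. Existence of admissible networks

**Theorem 1.** *Let $\mathcal G$ be a graph of bounded degree, and fix all the exponents in (2.3) except $a$. There is a network on $\mathcal G$ that is admissible for some $a$ if and only if*
$$
\mathcal G\text{ is non-amenable}\qquad\text{and}\qquad p<\min\{\mu,\mu_e\}.
$$
*In that case $A$ can be taken diagonal and bounded, $C$ a scalar multiple of $I$, and $L$ of range one. Moreover, for any given $\kappa\in(0,\kappa_*)$, with $\kappa_*$ as in (1.1), one can arrange that $C=0$ on intervals $[s_j,(1+\kappa)s_j]$ with $s_j\to+\infty$.*

*Proof.* Necessity is Corollary 1(c) and Proposition 2.

For sufficiency, take $\eta\in(0,1)$ small enough that $m_1=\mu-p-\eta$ and $m_2=\mu_e-p-\eta$ are positive. Define
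$$
\kappa_\eta=\frac{m_1+m_2}{\alpha+\alpha_e-m_1},\qquad\phi=\phi_{1+\kappa_\eta}.
$$
Since $\kappa_\eta\to\kappa_*$ as $\eta\to0$, we may also assume
$$
(1+\kappa_\eta)\,\frac{1-\eta}{1+\eta}>1+\kappa.\tag{5.2}
$$
Put
$$
f_A(t)=\alpha t-\frac\mu2|t|+m_1\phi(t),\qquad f_E(t)=-\alpha_et-\frac{\mu_e}2|t|-m_2\phi(t).
$$
Apply Proposition 3 to $f=f_A-f_E$, and set $A=\dot f_AI+D$ and $E=A-P$. The function $A$ is diagonal and bounded, so (H1) holds with $a=\sup\|A\|$. Also,
$$
\Phi_A(t,0)=e^{f_A(t)}\Phi_D(t,0),\qquad\Phi_E(t,0)=e^{f_E(t)}\,e^{f(t)}\Phi_{D-P}(t,0).
$$
By (5.1) and Proposition 3(ii)–(iii), for all $t\in\mathbb R$,
$$
\begin{aligned}
\|\Phi_A(t,0)\|&\le ce^{\alpha t},&\qquad\|\Phi_A(0,t)\|&\le ce^{-\alpha t+\mu|t|},\\
\|\Phi_E(t,0)\|&\le ce^{-\alpha_et},&\|\Phi_E(0,t)\|&\le ce^{\alpha_et+\mu_e|t|}.
\end{aligned}
$$
Composing through time zero gives (H2) and (H3).

Let $r_j=(1+\kappa_\eta)^{2j}$. By (5.1), the slope of $f$ on $[r_j,(1+\kappa_\eta)r_j]$ is
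$$
\alpha+\alpha_e+\frac{m_2-m_1}2-(m_1+m_2)\Big(\frac12+\frac1{\kappa_\eta}\Big)=0.
$$
By Proposition 3(i), $P(t)=0$ whenever
$$
s_j:=\frac{r_j+\eta}{1-\eta}\le t\le\frac{(1+\kappa_\eta)r_j-\eta}{1+\eta}.
$$
By (5.2), this range contains $[s_j,(1+\kappa)s_j]$ for all large $j$. Let $C(t)=0$ on these intervals and $C(t)=e^{\gamma|t|}I$ elsewhere, and let $L(t)=e^{-\gamma|t|}P(t)$. Then $LC=P$, and (H4) holds. ∎

**Remark 2.** A non-uniform contraction with non-uniformity $\mu_e$ persists under perturbations bounded by $\delta e^{-\mu_e|t|}$, for small $\delta$ [1]. Theorem 1 shows how completely this can fail below the threshold. For every $p\in(0,\mu_e)$, a perturbation of order $e^{-p|t|}$ can turn the contraction $E$ into the expansion $A$. This is so even when $\mu_e<\alpha_e$, the condition used in [7].

**Remark 3.** View the 3-regular tree as the Cayley graph of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$. Use the three generators as matchings, and orient the edges from even to odd words. The plant constructed above then consists of identical copies of one planar diagonal system, and it commutes with the translations by even words.

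No injection $P$ with the same symmetry makes the triple admissible. Indeed, for adjacent nodes $u,v$, the functional $\frac12(T_{uu}+T_{vv})$ is a trace on the operators that commute with these translations, so Proposition 1 applies. The observer must break the symmetry of the plant.

### 5.2. The optimal observation window

**Theorem 2.** *For every admissible triple, in any Hilbert space, there is $\sigma_*>0$ such that (2.1) is NUCO with constant $\vartheta_0$ and window*
$$
\sigma_0(t)=\kappa_*t+\sigma_*\quad(t\ge0),\qquad\sigma_0(t)=|t|+\sigma_*\quad(t<0).
$$
*The slope $\kappa_*$ is optimal when $a$ is free. More precisely, let $p<\min\{\mu,\mu_e\}$ and $0\le\kappa'<\kappa_*$. Every non-amenable graph of bounded degree carries a network, admissible for some $a$, which is not NUCO with any window equal to $\kappa't+\sigma'$ for $t\ge0$, whatever the constant $\sigma'$.*

*Proof.* By Proposition 2, $p<\min\{\mu,\mu_e\}$. Put $\omega=\alpha+\alpha_e$. Fix $s\ge0$, $t=s+\sigma$ with $\sigma>0$, and a unit vector $v$. We follow the plant up to time $t$ and the error system afterwards:
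$$
\xi(r)=\Phi_A(r,s)v\quad(0\le r\le t),\qquad\xi(r)=\Phi_E(r,t)\xi(t)\quad(r\ge t).
$$
Let $y=C\xi$ on $[s,t]$, and define the finite numbers
$$
U_-=\max_{0\le r\le t}e^{\alpha(t-r)}|\xi(r)|\ge1,\qquad U_+=\sup_{r\ge t}e^{\alpha_e(r-t)}|\xi(r)|.
$$
For $0\le r\le t$, the left side of (3.1) is $\xi(r)$. Using (H2), (H4) and $\omega>\mu-p$, we obtain
$$
U_-\le c\,U_+\int_t^\infty e^{-\omega(q-t)+(\mu-p)q}\,dq\le c\,e^{(\mu-p)t}\,U_+.\tag{5.3}
$$
On $[0,t]$ we have $\dot\xi=E\xi+P\xi$. Hence, for $r\ge t$,
$$
\xi(r)=\Phi_E(r,0)\xi(0)+\int_0^s\Phi_E(r,q)P(q)\xi(q)\,dq+\int_s^t\Phi_E(r,q)L(q)y(q)\,dq.
$$
By (H3), (H4) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
U_+&\le c\,U_-\Big(e^{-\omega t}+\int_0^se^{-\omega(t-q)+(\mu_e-p)q}\,dq\Big)+c\int_s^te^{\mu_eq}|y(q)|\,dq\\
&\le c\,e^{-\omega\sigma+(\mu_e-p)s}\,U_-+c\,e^{\mu_et}\,\|y\|_{L^2(s,t)}.
\end{aligned}\tag{5.4}
$$
Substituting (5.4) into (5.3) gives, with $c_1$ independent of $s$, $\sigma$ and $v$,
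$$
U_-\le c_1e^{-(\omega-\mu+p)\sigma+(\mu+\mu_e-2p)s}\,U_-+c_1e^{(\mu+\mu_e)t}\,\|y\|_{L^2(s,t)}.
$$
Choose $\sigma_*>0$ with $c_1e^{-(\omega-\mu+p)\sigma_*}\le\frac12$, and take $\sigma=\kappa_*s+\sigma_*$. The first term on the right is then at most $U_-/2$. Since $U_-\ge1$ and $v$ is arbitrary,
$$
M(s,s+\kappa_*s+\sigma_*)\ge\vartheta\,e^{-2\nu_0s}I,\qquad\nu_0=(\mu+\mu_e)(1+\kappa_*),
$$
for a constant $\vartheta>0$. The bound persists for larger $\sigma$, because $M(s,s+\sigma)$ increases with $\sigma$.

For $s<0$ and $\sigma\ge|s|+\sigma_*$, (H2) gives
$$
M(s,s+\sigma)\ge\Phi_A^*(0,s)\,M(0,\sigma_*)\,\Phi_A(0,s)\ge\vartheta K^{-2}I.
$$
The upper bound for $M$ follows from $\|C(q)\Phi_A(q,s)\|\le ce^{(\gamma+\varepsilon)|s|+(a+\gamma)\sigma}$ for $q\in[s,s+\sigma]$. The bounds for $N$ then follow from $\|\Phi_A(s,s+\sigma)^{\pm1}\|\le K_0e^{\varepsilon|s|+(a+\varepsilon)\sigma}$.

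For optimality, apply Theorem 1 with $\kappa\in(\kappa',\kappa_*)$. For any $\sigma'$, we have $M(s_j,s_j+\kappa's_j+\sigma')=0$ when $j$ is large. ∎

In particular, the conclusion cannot be strengthened to uniform complete observability, or to observability on any window of fixed length.

### 5.3. The best decay rate of the error

We now prescribe $a$ and show that (3.2) is nearly attained. The construction needs a sequence of operators whose products contract, and whose inverses also have contracting products. Determinants forbid this in finite dimension.

**Lemma 3.** *Let $1\le\lambda_1\le\lambda_2\le\cdots$. There are invertible operators $R_k$ on $l^2(\mathbb N)$ such that, for $1\le j\le k$,*
$$
\|R_kR_{k-1}\cdots R_j\|\le\frac{\lambda_k^2}{\lambda_j\cdots\lambda_k},\qquad\|R_k^{-1}R_{k-1}^{-1}\cdots R_j^{-1}\|\le\frac{\lambda_k^2}{\lambda_j\cdots\lambda_k}.
$$

*Proof.* Partition $\mathbb N$ into infinite sets $H_1,H_2,\dots$. Given permutations $\pi_1,\dots,\pi_{k-1}$ of $\mathbb N$, put
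$$
\Omega_k=\pi_{k-1}\cdots\pi_1(H_k),\qquad\Omega_k'=\pi_{k-1}^{-1}\cdots\pi_1^{-1}(H_k).
$$
Both sets are infinite and have infinite complement. So there is a permutation $\pi_k$ that maps $\mathbb N\setminus\Omega_k$ onto $\Omega_k'$. Define $R_k\delta_i=\lambda_k\delta_{\pi_k(i)}$ for $i\in\Omega_k$, and $R_k\delta_i=\lambda_k^{-1}\delta_{\pi_k(i)}$ otherwise. Then $R_k^{-1}$ has weight $\lambda_k$ on $\Omega_k'$ and weight $\lambda_k^{-1}$ elsewhere.

The point $\pi_{k-1}\cdots\pi_1(i)$ lies in $\Omega_k$ only for the one $k$ with $i\in H_k$. The same holds for $\pi_{k-1}^{-1}\cdots\pi_1^{-1}(i)$ and $\Omega_k'$. Each product in the statement is therefore a weighted permutation in which every basis vector meets at most one large weight. ∎

**Theorem 3.** *Fix all the exponents in (2.3) except $\mu_e$, and assume $p<\mu$. If a triple is admissible for some $\mu_e$, then*
$$
\alpha+\alpha_e\le\frac{\mu-p}{\mu-\varepsilon}\,(a+\alpha).
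$$
*Conversely, if*
$$
\alpha+\alpha_e\le\frac{\mu-p}{\mu-\varepsilon}\,(a-10\alpha),\tag{5.5}
$$
*then there is a triple on $l^2(\mathbb N)\oplus l^2(\mathbb N)$ that is admissible for some $\mu_e$.*

*Proof.* The first assertion is Proposition 2. Assume (5.5), and define $\rho>1$ by
$$
a=\alpha+\mu+\frac{\mu-\varepsilon}{\rho-1}.
$$

**The plant.** Let $\omega_1=|t|/2-\phi_\rho$ and $\omega_2=|t|/2+\phi_\rho$, and define $A$ by
$$
\Phi_A(t,0)=e^{\alpha t}\begin{pmatrix}e^{-\mu\omega_1(t)}I&0\\0&e^{-\mu\omega_2(t)}I\end{pmatrix}.
$$
Since $0\le\omega_i(t)\le|t|$, condition (H2) holds. By (5.1),
$$
|\omega_i(t)-\omega_i(s)|\le\min\Big\{\Big(1+\frac1{\rho-1}\Big)|t-s|,\ |s|+|t-s|\Big\}.
$$
Adding the two bounds with weights $\mu-\varepsilon$ and $\varepsilon$ gives (H1) with the prescribed $a$.

**The gain.** Let $t_k=\rho^k$ and $\lambda_k=e^{(\mu-p)t_k}$ for $k\ge1$, and take $R_k$ from Lemma 3. Put $J_1=R_1$ and $J_k=R_k-R_{k-1}^{-1}$ for $k\ge2$, so that $\|J_k\|\le2\lambda_k$. On $[t_k,t_k+\rho-1]$, let
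$$
\Psi=\frac1{\rho-1}\begin{pmatrix}0&J_k\\0&0\end{pmatrix}\quad(k\text{ odd}),\qquad\Psi=\frac1{\rho-1}\begin{pmatrix}0&0\\J_k&0\end{pmatrix}\quad(k\text{ even}).
$$
Let $\Psi=0$ elsewhere, and set $P(t)=-\Phi_A(t,0)\Psi(t)\Phi_A(0,t)$.

The conjugation multiplies the nonzero block by $e^{-2\mu(-1)^k\phi_\rho(t)}\le ce^{-\mu t_k}$. Hence $\|P(t)\|\le ce^{-p|t|}$. With $C=e^{\gamma|t|}I$ and $L=e^{-\gamma|t|}P$, condition (H4) holds, and $\Phi_E(t,0)=\Phi_A(t,0)\Phi_\Psi(t,0)$.

**The error.** Let $\dot z=\Psi z$ with $z(0)=(u_{-1},u_0)$ of norm one. The $k$-th interval replaces the component $u_{k-2}$ by
$$
u_k=u_{k-2}+J_ku_{k-1}.
$$
Put $v_k=u_k-R_ku_{k-1}$. Then $v_1=u_{-1}$ and $v_k=-R_{k-1}^{-1}v_{k-1}$ for $k\ge2$. Therefore, with empty products equal to $I$,
$$
u_k=R_k\cdots R_1u_0+\sum_{j=1}^k(-1)^{j-1}R_k\cdots R_{j+1}\,R_{j-1}^{-1}\cdots R_1^{-1}u_{-1}.
$$
Lemma 3 gives $|u_k|\le(k+1)\lambda_k^5/(\lambda_1\cdots\lambda_k)$.

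For $t\in[t_k,t_{k+1}]$ and $k\ge3$, one component of $z(t)$ is $u_{k-1}$, and the other lies on the segment from $u_{k-2}$ to $u_k$. We have $k+1\le c\lambda_k$ and $t_1+\dots+t_k\ge(t-\rho)/(\rho-1)$. Thus
$$
|z(t)|\le\frac{2(k+1)\lambda_k^7}{\lambda_1\cdots\lambda_k}\le c\exp\Big[-(\mu-p)\Big(\frac1{\rho-1}-8\Big)t\Big].
$$
By the definition of $\rho$, the inequality $\mu<\alpha$ and (5.5),
$$
(\mu-p)\Big(\frac1{\rho-1}-8\Big)=\frac{\mu-p}{\mu-\varepsilon}\,(a-\alpha-9\mu+8\varepsilon)\ge\alpha+\alpha_e.
$$
Since $\|\Phi_A(t,0)\|\le e^{\alpha t}$, we get $\|\Phi_E(t,0)\|\le ce^{-\alpha_et}$ for $t\ge0$.

Finally, (H3) holds with $\mu_e=a'+\varepsilon+\alpha_e$, where $a'$ is as in Lemma 1. For $t\ge0$, write $\Phi_E(t,s)=\Phi_E(t,0)\Phi_E(0,s)$ and apply Lemma 1 to the second factor. For $s\le t\le0$, apply Lemma 1 directly and use $t-s\le|s|$. ∎

**Remark 4.** The two bounds on $\alpha_e$ in Theorem 3 differ by less than $11\alpha$, independently of $a$. We do not determine the optimal rate inside this gap. Nor do we claim that the example of Theorem 3 is a network on a graph of bounded degree.

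## 6. Consequence of duality: stabilizability with fading gains

The stabilizability counterpart of the reciprocal theorem is [6, Theorem 12]. It concerns $\dot x=A(t)x+B(t)u$ with the feedback $u=-F(t)x$. Call $(A,B,F)$ admissible if (H1)–(H3) hold with $E=A-BF$, and
$$
\|B(t)\|\le\mathcal Ce^{\gamma|t|},\qquad\|F(t)\|\le\mathcal Le^{-\ell|t|}.
$$

**Theorem 4.** *Corollary 1, Proposition 2 and Theorems 1 and 3 remain true with $B$ and $F$ in place of $C$ and $L$. In particular, no finite-dimensional triple $(A,B,F)$ is admissible. With $a$ free, an admissible network exists on a graph of bounded degree exactly when the graph is non-amenable and $p<\min\{\mu,\mu_e\}$.*

*Proof.* Section 3 uses $C$ and $L$ only through their product $P$, and the bound, compactness or locality of that product. The same arguments apply to $P=BF$. In the examples $C(t)$ is a scalar multiple of $I$, so the choice $B=C$, $F=L$ gives $BF=LC$. ∎
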